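# How Much Isometry Does Unsupervised Disentanglement Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent factors cannot be recovered from unlabeled data unless the generator is restricted. Horan, Richardson and Weiss showed that local isometry, combined with non-Gaussianity, is a sufficient restriction. For $d$ factors, local isometry consists of $d(d+1)/2$ equations, and it forces the data manifold to be flat. We show that for generic generators **any $d$ of these equations suffice**, apart from two explicit symmetries that we characterize exactly. The manifold may be curved, and the learner need not know which equations hold. For example, it is enough that each factor, varied alone, moves the observation at unit speed, even if all factors are Gaussian. The number $d$ is sharp: the theorem fails for every smaller set of equations. The same threshold governs arbitrary algebraic constraints on the metric. Almost any $d$ equations determine the factors on each patch of data, up to the symmetries of the equations, whereas any $d-1$ equations admit entangled solutions on patches.

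## 1 Introduction

Consider images of an object whose hue and size vary independently. A change of hue alters the image more when the object is large, and no choice of units removes this effect [12]. Even this simple generator therefore violates local isometry, the requirement that its Jacobian satisfy $J^TJ=I$. Some entries of that matrix equation may still hold. Are they enough to recover the factors?

The two extremes are understood. With no equations, the latent space can be scrambled by any map that preserves the prior, and disentanglement is impossible [15, 20]. With all the equations, Horan et al. [14] reduce the problem to linear ICA. By Gauss's Theorema Egregium, however, their assumption holds exactly for a smooth generator only if the manifold has no intrinsic curvature.

A rough count suggests where the transition lies. A change of latent variables consists of $d$ functions, and preserving the prior uses up one. So $d-1$ further equations should still be solvable, and $d$ should be too many. This count is not a proof. The equations can be dependent to leading order, and counting says nothing about isolated solutions far from the true one.

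We prove that the count is nevertheless correct for every subset of the equations. With ten factors, any ten of the 55 equations leave only their own symmetries as an ambiguity, and no nine give this guarantee. Section 2 proves the positive result. Section 3 states the converses and the extension to other constraints, and Section 4 examines the genericity assumption.

## 2 Any $d$ equations + independence make disentanglement possible

We begin with the assumptions, then state the result and develop its proof. Throughout, $d\ge2$ and smooth means $C^\infty$.

**Models:** A model consists of a product of open intervals $\Omega\subset\mathbb R^d$, a smooth positive density $p=\prod_i p_i(z_i)$ on $\Omega$, and a smooth embedding $g:\Omega\to\mathbb R^n$. Its metric is $G=J^TJ$, where $J=Dg$. Two models are *equivalent* if they give the same manifold and the same distribution on it. Then $g=g'\circ h$ for a diffeomorphism $h$ carrying $p$ to $p'$.

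**Partial local isometry:** Let $E$ be a set of unordered pairs $ij$, viewed as a graph on $\{1,\dots,d\}$ with loops allowed. A model *obeys* $E$ if $G(z)$ always lies in
$$S_E=\{X=X^T: X_{ij}=I_{ij}\text{ for all }ij\in E\}.$$
A loop $ii$ says that factor $i$ acts at unit speed. An edge $ij$ says that two factors act orthogonally. We write $u$ for the $s=\dim S_E$ unconstrained entries of $G$.

**Genericity:** A *test* is a nonzero real polynomial $Q$ in $u$ and finitely many of its partial derivatives. A model is *$Q$-generic* if $Q\neq0$ on a dense subset of $\Omega$.

**Twins:** Let $N(i)=\{j:ij\in E\}$. Distinct factors $i,k$ are *twins* if $N(i)=N(k)$. They are *tight* if $ik\in E$, and *loose* otherwise.

**Definition:** A model obeying $E$ is *identifiable* if, for every equivalent model obeying some $E'$ with $|E'|\ge|E|$, the map $h$ is a permutation composed with a coordinatewise map.

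**Theorem 1:** Let $|E|\ge d$. There is a test $Q$, depending only on $d$ and $E$, such that a $Q$-generic model obeying $E$ is identifiable if and only if

1. there are no loose twins, and
2. no two tight twins are Gaussian with the same variance.

Three cases illustrate the theorem.

- **Unit speed.** The $d$ loops have no twins. So $\|\partial g/\partial z_i\|=1$ suffices for every prior, with no orthogonality.
- **Sparse orthogonality.** For $d=3$ or $d\ge5$, it suffices that each factor be orthogonal to its two neighbors on a cycle, with no condition on speeds.
- **Full local isometry.** Here $u$ is empty and every model is generic. We recover the identifiability result of [14] for smooth models. A condition on Gaussianity appears because all factors are tight twins.

Since $E'$ is arbitrary, the theorem also gives a learning principle: among models that fit the data, choose one in which the most equations of local isometry hold.

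### 2.1 From a linear condition to all competitors

We work with general constraints, since Section 3 needs them. A *constraint* is an irreducible real algebraic set $S$ of symmetric matrices with a positive definite smooth point. Let $s$ be its dimension and $c$ its codimension. Let $u$ be $s$ entries that are algebraically independent on $S$.

**Differential algebra:** A differential field $K\supset\mathbb R$ has commuting derivations $\partial_1,\dots,\partial_d$ that vanish on $\mathbb R$. Elements are *differentially independent* if they and all their derivatives are algebraically independent over $\mathbb R$.

The ring $\mathcal D=K[\partial_1,\dots,\partial_d]$ of differential operators has a skew field of fractions $\mathbb D$. Order and principal symbol extend to $\mathbb D$. Symbols are homogeneous rational functions of $\xi=(\xi_1,\dots,\xi_d)$, and they multiply under composition.

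We use three standard facts, which also hold with a subfield in place of $\mathbb R$.

- **(F1)** There is a left $\mathbb D$-vector space $V$ and an $\mathbb R$-linear derivation $\delta:K\to V$ commuting with each $\partial_i$, such that elements $a_j$ are differentially independent exactly when the $\delta a_j$ are linearly independent over $\mathbb D$. The space $V$ is obtained from the Kähler differentials of $K$ [16].
- **(F2)** Differentially independent elements remain so over a field generated by elements that each satisfy a nontrivial polynomial differential equation [18].
- **(F3)** In a differential algebra over $\mathbb R$, a differential ideal disjoint from a multiplicative set lies in a prime differential ideal disjoint from that set [17].

Call a point $G$ of $S$ over $K$ *generic* if its entries $u$ are differentially independent. Let $\pi$ be a linear map onto $K^c$ whose kernel is the tangent space of $S$ at $G$. Define
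$$LW=\pi\Big(\sum_k G_{jk}\,\partial_iW_k+G_{ik}\,\partial_jW_k\Big)_{ij},\qquad \operatorname{div}_pW=\sum_i\partial_i\,(pW_i).$$
When $W\in\mathbb D^d$, the products are compositions of operators.

**Definition:** $S$ is *rigid* if, for every $K$, generic $G$ and nonzero $p\in K$, the equations
$$LW=m,\qquad \operatorname{div}_pW=0,\qquad W\in\mathbb D^d,\quad m\in K^c$$
force $W=0$.

For a change of variables $h$, write $A=Dh$, $B=A^{-1}$ and $\Delta=\det A$. The competitor's metric at $h(z)$ is $H=B^TGB$. Up to sign, its density there is $q=p/\Delta$.

**Lemma 1:** Let $S$ be rigid, and let $S'$ be a constraint with $\dim S'\le s$. There is a test $Q$ with the following property. Suppose that on an open set $G\in S$, $H\in S'$, and both densities factorize. Then $B^TSB\subset S'$ at every point where $Q\ne0$.

**Proof:** The derivatives in the competitor's coordinates are the commuting operators $\partial'_a=\sum_iB_{ia}\partial_i$. Factorization gives
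$$\partial_1(\partial_2p/p)=0,\qquad \partial_1'(\partial_2'q/q)=0.\tag{1}$$
We first consider a solution of (1), $G\in S$ and $H\in S'$ in a differential field, with $G$ generic.

*Step 1: linearize.* Put $v=B\,\delta h\in V^d$, and define
$$\delta'f=\delta f-\sum_i(\partial_if)v_i=\delta f-\sum_b(\partial'_bf)\,\delta h_b.$$
This is a derivation. It commutes with each $\partial'_a$, because $\delta B_{ia}=-\sum_bB_{ib}\partial'_a\delta h_b$.

Applying $\delta$ and $\delta'$ to (1) gives $\partial_1\partial_2(\delta p/p)=0$ and $\partial_1'\partial_2'(\delta'q/q)=0$. Nonzero operators are invertible in $\mathbb D$, so $\delta p=\delta'q=0$.

Now apply $\delta$ to $p=q\Delta$ and $G=A^THA$, using $\delta A=\sum_k(\partial_kA)v_k+A\,Dv$. With $\Theta=A^T(\delta'H)A$, we obtain
$$\operatorname{div}_pv=0,\qquad \delta G=\Theta+\sum_k(\partial_kG)v_k+(Dv)^TG+G\,Dv.\tag{2}$$
Both $\delta G$ and $\partial_kG$ are annihilated by $\pi$. Hence
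$$Lv=-\pi(\Theta).\tag{3}$$

*Step 2: count dimensions.* The entries of $H$ generate a field of transcendence degree at most $s$. So we can write $\Theta=\sum_{r=1}^sM_r\theta_r$, with matrices $M_r$ over $K$ and $\theta_r\in V$.

Rigidity with $m=0$ says that the matrix $(L;\operatorname{div}_p)$ has a left inverse over $\mathbb D$. By (2) and (3), the entries of $v$, and then those of $\delta G$, lie in the $\mathbb D$-span of the $\theta_r$. The entries of $\delta u$ span a space of dimension $s$ by (F1). Therefore the $\theta_r$ are linearly independent.

Write $v=\sum_rW_r\theta_r$. Comparing coefficients gives $LW_r=-\pi(M_r)$ and $\operatorname{div}_pW_r=0$. Rigidity gives $W_r=0$, so $\delta h=0$.

*Step 3: separate $h$ from $G$.* By (F1) and (F2), $u$ is algebraically independent over $\mathbb R(B)$. The complexification of $S$ is irreducible, so every polynomial over $\mathbb R(B)$ that vanishes at $G$ vanishes on $S$. Thus $B^TGB\in S'$ implies $B^TSB\subset S'$. This inclusion is expressed by finitely many real polynomial equations $f(B)=0$.

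*Step 4: return to smooth functions.* Take the differential polynomial ring in $G,h,p$, with $p\Delta$ inverted. Let $\mathfrak J$ be the differential ideal generated by (1) and the equations of $S$ and $S'$.

For each $f$, some product $Q_f\,f(B)^N$, with $Q_f$ a test, lies in $\mathfrak J$. Otherwise (F3) would give a differential field with $G$ generic and $f(B)\neq0$, contradicting Step 3. Elements of $\mathfrak J$ vanish on every smooth solution, so $Q=\prod_fQ_f$ has the required property. ∎

### 2.2 Every set of $d$ equations is rigid

**Lemma 2:** If $|E|\ge d$, then $S_E$ is rigid.

**Proof:** Let $\pi$ select the entries in $E$. Suppose $W\ne0$ solves the equations in the definition of rigidity, and put $w=GW$. For $e=ij\in E$,
$$\partial_iw_j+\partial_jw_i=m_e+\Gamma_e(w),\qquad \Gamma_e(w)=\sum_k(\partial_iG_{jk}+\partial_jG_{ik})(G^{-1}w)_k.\tag{4}$$
Write $\xi^e=\xi_i\xi_j$. Let $Z$ be the incidence matrix, $(Zy)_{ij}=y_i+y_j$, and let $\mathcal C=\ker Z^T$. Call $e$ *redundant* if $\gamma_e\neq0$ for some $\gamma\in\mathcal C$, and *essential* otherwise.

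*Step 1: pass to symbols.* Since $(\partial_i\partial_j)^{-1}(\partial_iw_j+\partial_jw_i)=\partial_i^{-1}w_i+\partial_j^{-1}w_j$, equation (4) implies
$$\sum_{e=ij}\gamma_e(\partial_i\partial_j)^{-1}\big(m_e+\Gamma_e(w)\big)=0\qquad(\gamma\in\mathcal C).\tag{5}$$
Let $\ell$ be the largest order of the $w_i$, and let $\omega\ne0$ be their vector of symbols of order $\ell$. By (4), each $m_e$ has order at most $\ell+1$. If $e$ is redundant, then $m_e$ has order at most $\ell$, by (5) and the linear independence of the monomials $1/\xi^e$.

Let $\mu_e$ be the symbol of $m_e$ in order $\ell$ for redundant $e$, and in order $\ell+1$ for essential $e$. It equals $m_e$ or $0$, so it does not depend on $\xi$. We obtain
$$\begin{aligned}
&\text{(a)}\quad \xi_i\omega_j+\xi_j\omega_i=\mu_e\ \text{ if $e=ij$ is essential, and }0\text{ if it is redundant},\\
&\text{(b)}\quad \textstyle\sum_e\gamma_e\big(\mu_e+\Gamma_e(\omega)\big)/\xi^e=0\quad\text{for all }\gamma\in\mathcal C,\\
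&\text{(c)}\quad \xi^TG^{-1}\omega=0.
\end{aligned}$$

It suffices to find one real value of $(G,\partial G)$, consistent with $E$, at which this system forces $\omega=0$ and $\mu=0$. Indeed, at that value some $d\times d$ minor of the coefficients of $\omega$ is a nonzero function of $\xi$. Eliminate $\omega$ by Cramer's rule, clear denominators, and equate coefficients of $\xi$. The result is a finite linear system for $\mu$ with full column rank. The minor stays nonzero and the rank stays full when $(u,\partial u)$ are algebraically independent. This contradicts $\omega\neq0$.

*Step 2: choose the value.* Let $T_1,\dots,T_b$ be the bipartite components of the graph, including isolated vertices. The kernel of $Z$ has a basis $\epsilon^1,\dots,\epsilon^b$, where $\epsilon^t$ is $\pm1$ on the two sides of $T_t$ and zero elsewhere.

Choose a set $F$ of $d-b$ edges whose rows form a basis for the rows of $Z$. For each $f\in E\setminus F$ there is a unique $\gamma^f\in\mathcal C$ supported on $F\cup\{f\}$ with $\gamma^f_f=1$. It is supported in the component of $f$, and these vectors form a basis of $\mathcal C$.

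Because $|E|\ge d$, we can pick distinct $f_1,\dots,f_b\in E\setminus F$. For each $t$, write $f_t=ij$ and choose $k_t\in T_t$, taking $k_t=j$ if $f_t$ lies in $T_t$. Then $jk_t\notin E$, so $\partial_iG_{jk_t}$ is unconstrained. This derivative occurs in $\Gamma_{f_t}$ and in no other $\Gamma_e$. Set it to $1$, or to $1/2$ if $f_t$ is a loop. Set all other first derivatives to zero.

Let $U$ be the set of vertices whose component is a single vertex with a loop. Take $G=I$, except that $G_{ij}=1/2$ for distinct $i,j\in U$. All entries of the $U\times U$ block of $G^{-1}$ are then nonzero. With these choices, $\Gamma_{f_t}(\omega)=\omega_{k_t}$ and the other $\Gamma_e$ vanish.

*Step 3: solve.* For essential $e$, the indicator vector of $e$ is orthogonal to $\mathcal C$. It therefore equals $Zy^e$ for a real vector $y^e$ supported in the component of $e$. Normalize so that $y^e_{k_t}=0$ and $\epsilon^t_{k_t}=1$. With $y_i=\omega_i/\xi_i$, equation (a) says
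$$y=\sum_{e\text{ essential}}\frac{\mu_e}{\xi^e}\,y^e+\sum_ta_t(\xi)\,\epsilon^t.$$
Put $\rho_f=\sum_e\gamma^f_e\mu_e/\xi^e$. Equation (b) says that $a_t=-\rho_{f_t}\xi^{f_t}/\xi_{k_t}$, and that $\rho_f=0$ for the other $f\notin F$.

In (c), the term $a_t\sum_i\epsilon_i^t\xi_i^2$ is homogeneous of degree one in the variables of $T_t$. Every other term has degree zero in those variables. Hence $a_t=0$, all $\rho_f$ vanish, and $\mu_e=0$ for every redundant $e$. What remains of (c) is
$$\sum_{\substack{e\text{ essential}\\ \text{outside }U}}\mu_e\sum_ly_l^e\frac{\xi_l^2}{\xi^e}+\sum_{i\in U}\mu_{ii}\frac{(G^{-1}\xi)_i}{2\xi_i}=0.$$

A nonconstant monomial $\xi_l^2/\xi^e$ determines $e$, and every $e$ in the first sum contributes one. For a non-loop this follows from $y^e\ne0$. For a loop $ii$, the vertex $i$ has a neighbor $l\ne i$, and $y^e_l=-1/2$. These monomials do not occur in the second sum, so those $\mu_e$ vanish.

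Finally, if $|U|\ge2$, the coefficient of $\xi_j/\xi_i$ gives $\mu_{ii}=0$. If $|U|=1$, only one term remains. Thus $\mu=0$ and $\omega=0$. ∎

**Remark:** If $|E|=d-1$, run the same argument with $m=0$ and edges $f_1,\dots,f_{b-1}$. Then (b) eliminates $a_1,\dots,a_{b-1}$ and (c) eliminates $a_b$. So the square matrix $(L;\operatorname{div}_p)$ is invertible over $\mathbb D$ whenever a certain minor is nonzero. Equation (4) does not require $G$ to obey $E$, so smaller sets can be treated by adding edges. It follows that for $|E|\le d-1$, the rows of $(L;\operatorname{div}_p)$ are independent whenever $(u,\partial u)$ avoids a proper algebraic set.

### 2.3 Proof of Theorem 1

Let $Q$ be the product of the tests from Lemma 1 over all $E'$ with $|E'|\ge|E|$. For a $Q$-generic model and any competitor, continuity gives $B^TS_EB\subset S_{E'}$ throughout $\Omega$.

*The map $h$ is block triangular.* Regard each column $b_i$ of $B$ as a linear form in $\xi$, and let $\mathcal I_E=\operatorname{span}\{\xi^e:e\in E\}$. For $ij\in E'$, the function $X\mapsto b_i^TXb_j$ is constant on $S_E$, so $b_ib_j\in\mathcal I_E$. Thus $B$ maps $\mathcal I_{E'}$ into $\mathcal I_E$, and onto it by dimension.

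The complex linear group preserving $\mathcal I_E$ contains the diagonal torus $\mathbb T$. Its Lie algebra is therefore spanned by those $\xi_k\,\partial/\partial\xi_i$ that preserve $\mathcal I_E$. This is the associative algebra
$$\mathcal A=\{M:M_{ki}=0\text{ unless }N(i)\subseteq N(k)\},$$
and the identity component of the group is $\mathcal A^\times$.

Both $\mathbb T$ and $B\mathbb TB^{-1}$ are maximal tori of $\mathcal A^\times$, so they are conjugate in it. Hence $B\in\mathcal A^\times P$ for a permutation $P$ carrying $E'$ to $E$. These finitely many cosets are closed in the invertible matrices and are equal or disjoint, so one $P$ works on all of $\Omega$.

After relabeling the competitor, we have $E'=E$ and $B,Dh\in\mathcal A$. Order the classes of twins, including singletons, by the size of their neighborhoods. For each class $X$, the map $h_X$ depends only on $z_X$ and the earlier coordinates $z_<$.

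*Sufficiency.* Assume conditions 1 and 2. Let $X$ be a class with $|X|\ge2$, and let $Y$ be the set of vertices whose neighborhoods strictly contain that of $X$. Since the twins are tight, $E$ contains all pairs in $X\times(X\cup Y)$. Since $I\in S_E$, the columns $b_i$ for $i\in X$ are orthonormal and are orthogonal to $b_k$ for $k\in Y$. The latter columns span the coordinate subspace of $Y$. So the $X\times X$ block of $B$, and hence of $Dh$, is orthogonal.

Suppose inductively that $h$ is a permutation and a coordinatewise bijection on the earlier classes. Then $h_X(z)$ is independent of $z_<$. So $h_X(z_<,\cdot)$ carries $p_X$ to $p'_X$ for almost every $z_<$, and by continuity for every $z_<$.

If $|X|=1$, this map is monotone in a fixed direction. The two distribution functions determine it, so it does not depend on $z_<$.

If $|X|\ge2$, it has orthogonal Jacobian and so equals $Oz_X+a$. By the Darmois–Skitovich theorem [4], a column of $O$ with two nonzero entries belongs to a Gaussian factor. The Gaussian factors therefore form an orthogonal block of $O$. That block diagonalizes a covariance matrix with distinct eigenvalues, so $O$ is a signed permutation. By continuity $O$ is constant in $z_<$, and the one-dimensional argument shows that $a$ is too. This completes the induction.

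*Necessity.* If $i,k$ are loose twins, every change of the two variables $(z_i,z_k)$ preserves the equations $E$. Transform both to standard Gaussians, rotate by $45^\circ$, and transform back, as in [20]. If they are tight Gaussian twins of equal variance, rotate them about their mean. ∎

## 3 Are fewer equations enough?

The threshold in Theorem 1 cannot be lowered for any choice of equations.

**Theorem 2:**

(a) If $|E|\le d-1$, then for every test $Q$ there is a $Q$-generic model obeying $E$ that is not identifiable. Its factors are Gaussian with distinct variances.

(b) If $|E|\le d-2$, then typical models are not identifiable. For every analytic prior $p$ there is a nonzero polynomial $Q$ in the derivatives of $u$, with coefficients analytic in $z$, such that a model obeying $E$ with prior $p$ is not identifiable if $Q\ne0$ at some point.

In both cases the entangled competitor obeys the same $E$ and has the same prior.

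One might hope to do better with other equations, such as constraints on the singular values of $J$. On patches of data, the threshold does not move.

**Theorem 3:**

(a) Let $d\le c\le d(d+1)/2$, and let $F_1,\dots,F_c$ be polynomials vanishing at $I$. If their gradients at $I$ avoid a certain proper algebraic set, then the component $S$ of their zero set through $I$ is rigid. So, for generic models, every competitor obeying $S$ on any patch satisfies $B^TSB\subset S$ pointwise.

(b) Let $S$ be any constraint of codimension at most $d-1$. Let $G\in S$ and $p$ be the metric and prior of an analytic model. Suppose $u$ is differentially independent over the countable field $K_0$ generated by the derivatives of $p$ and the coefficients of generators of the ideal of $S$. Then every open subset of $\Omega$ contains a patch whose conditional data distribution is generated by an entangled model obeying $S$.

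When the symmetry group in (a) is finite, $h$ is affine, which leaves a linear ICA problem. The hypothesis on $u$ in (b) holds almost surely for random analytic fields whose derivatives at each point have joint densities. Both theorems are proved in the supplementary material.

## 4 How restrictive is genericity?

Nash's theorem [21] realizes every smooth positive definite field $G$ as the metric of an embedding into $\mathbb R^n$, with $n$ depending only on $d$. For high dimensional observations, then, the entries $u$ are limited only by positive definiteness. In particular, curvature is allowed. A unit-speed surface with $G_{12}=\cos\theta$ has Gaussian curvature $-\partial_1\partial_2\theta/\sin\theta$.

Fix a test $Q$. If $u$ is a random smooth field whose derivatives at each point have joint densities, then almost surely $Q\ne0$ at all rational points. Such a model is $Q$-generic with probability one.

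Every generator $g$ obeying $E$ is also a limit of generic ones, once a bounded number of observed coordinates is added. Choose an analytic metric $G_1\in S_E$ with $Q\not\equiv0$. This is possible by adding small polynomials times $e^{-|z|^2}$ to the unconstrained entries of $I$. Let $g_1$ realize $G_1$. Then
$$g_t=(\sqrt{1-t}\,g,\ \sqrt t\,g_1)$$
has metric $(1-t)G+tG_1\in S_E$. At each point of a countable dense set where $Q(G_1)\ne0$, the test is a nonzero polynomial in $t$. So $g_t$ is $Q$-generic for all but countably many $t\in(0,1)$.

Some exclusion is unavoidable: an isometric generator with standard Gaussian factors obeys every $E$ and is not identifiable.

## 5 Related Work

The question comes from Horan et al. [14], who also raised the tension between local isometry and curvature. Later work treats approximate isometries [3, 22] and conformal maps [2].

Independent mechanism analysis [7, 10] retains all $d(d-1)/2$ orthogonality equations. Buchholz et al. [2] exclude certain continuous deformations in this class and conjecture identifiability for typical models. Simon et al. [24] state a global result under an additional hypothesis on the relative frames of the two models. These results all impose quadratically many equations, exactly or approximately. For $d\ge3$ and high dimensional observations, full orthogonality is one case of Theorem 1. Sparsity of $J$ itself [25] is a different kind of assumption, since it depends on the basis of the observation space.

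The strategy of Lemma 1 is borrowed from the rigidity of bar frameworks. There, Connelly [5] and Gortler et al. [8] deduce generic global uniqueness from dependencies among linearized constraints, and [9] treats an unknown graph. We use Johnson's differentials [16] to make such an argument work for fields of metrics.

Matrix groups defined by containment of neighborhoods appear in partial disentanglement [19]. The existence of coordinates with prescribed metric entries is a classical geometric problem [6]. Inverting an underdetermined operator by another differential operator, as in Theorem 2(b), is the method of Nash and Gromov [11].

## 6 Conclusions and Limitations

For generic generators, disentanglement needs only $d$ of the $d(d+1)/2$ equations of local isometry. Apart from twins, it does not matter which ones. Non-Gaussianity is needed only to separate tight twins.

These are results about exact, smooth models and infinite data. We give no efficient algorithm or sample bound, and we do not write out the test $Q$. We show that genericity is typical when the observed dimension is large, but not when it is close to $d$.

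One borderline question also remains. With exactly $d-1$ equations, typical analytic models are ambiguous on patches, and no test guarantees global identifiability. We have not determined whether the boundary of the latent space can still make typical models identifiable in that case.

# Supplementary Material

## 1 Proof of Theorem 2(a)

Let $c=|E|\le d-1$. We choose the entangling map first, then the metric, and show that the result can be generic. Identify $\mathcal I_E$ with the symmetric matrices supported on $E$.

*Step 1: almost every orthogonal $O$ satisfies $\mathcal I_E\cap O\mathcal I_EO^T=0$.* Let $X,X'$ be unit matrices in $\mathcal I_E$. The set of $O$ with $OXO^T=X'$ is empty or has codimension $\nu$, the number of pairs of unequal eigenvalues of $X$. It suffices to show that the unit matrices with each pattern of multiplicities form a set of dimension less than $\nu/2$. The unit sphere of $\mathcal I_E$ has dimension at most $d-2$ and contains no scalar matrix.

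- With at least three distinct eigenvalues, $\nu\ge2d-3$.
- With two eigenvalues, both repeated, $\nu\ge2d-4$. These matrices lie in a proper subvariety, because each monomial $\xi^e$ has a simple eigenvalue.
- Otherwise $X=aI+bxx^T$ and $\nu=d-1$. Let $x$ have $r$ nonzero entries. If $a=0$, then $r(r+1)/2\le d-1$, so the dimension $r-1$ is less than $\nu/2$. If $a\ne0$, then $E$ contains $\binom r2$ edges and $d-r$ loops. This forces $r\le2$ and exhausts $E$, leaving finitely many $X$.

Fix such an $O$ with no zero entries. For $B$ near $O$, the $2c$ affine equations $G\in S_E$ and $B^TGB\in S_E$ are independent. Their solutions near $I$ are parameterized by $B$ and by $s-c$ entries $w$ of $G$.

*Step 2: choose $h$ and $w$.* Let $p$ be a centered Gaussian with diagonal covariance $\Sigma$ whose entries are distinct and close to $1$. The linear map $h_0=\Sigma^{1/2}O^T\Sigma^{-1/2}$ preserves $p$.

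Consider smooth pairs $(h,w)$ on $\mathbb R^d$ in which $h$ preserves $p$, and $Dh$ and $w$ take values in small open balls around $h_0$ and the corresponding entries of $I$. Their closure in the $C^\infty$ topology is a Baire space. Every $h$ in it is an entangled diffeomorphism.

Let $\Bbbk$ be the field generated by the coefficients of $Q$. We claim that some pair satisfies, at every rational point $z_0$:

1. the Taylor coefficients of $h_1,\dots,h_{d-1},w$ are algebraically independent over $\Bbbk$;
2. $(u,\partial u)$ avoids the exceptional set in the Remark.

These are countably many open conditions, so we need only show density. Any small change in a finite Taylor polynomial of $h$ that is consistent with preserving $p$ can be realized by composing with flows of compactly supported fields with $\operatorname{div}_pv=0$. The first $d-1$ components of such a field have arbitrary Taylor polynomials. This gives density for condition 1.

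For condition 2, perturb $(u,\partial u)$ at $z_0$ arbitrarily. Since $c<d$, the competitor's metric $G'$ has an unconstrained diagonal entry. Adjust its value so that the two intrinsic densities $p/\sqrt{\det G}$ and $p/\sqrt{\det G'}$ agree at corresponding points. Adjust $Dh(z_0)$ so that the metrics correspond. Then adjust the gradient of that entry so that the intrinsic densities agree to first order. The transformation rule for Christoffel symbols now gives second derivatives of $h$ that match the metrics to first order. The resulting Taylor polynomial is consistent with preserving $p$, and $w$ is adjusted to match.

*Step 3: the competitor is generic.* Work over $\Bbbk$ in the differential field generated by the Taylor series of $h,w,p$ at $z_0$. Equations (2) and (3) hold there.

The span of $v$ and $\Theta$ contains $\delta h$ and $\delta w$, so its dimension is at least $(d-1)+(s-c)$. Modulo the span of $\Theta$, the $d$ entries of $v$ satisfy $c+1$ independent equations, by the Remark. Hence $\Theta$ spans a space of dimension at least
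$$(d-1)+(s-c)-(d-c-1)=s.$$
So the $\delta'$-variations of the $s$ unconstrained entries of $H$ are linearly independent. These entries satisfy no polynomial $\partial'$-equation over $\Bbbk$, since applying $\delta'$ to one of least degree would give a dependence.

Thus $Q(G')$ has a nonzero Taylor series at each of the dense set of points $h(z_0)$. Realize $G'$ by an embedding $g'$. Then $(g',p)$ is $Q$-generic, and $(g'\circ h,p)$ is an entangled equivalent model obeying $E$. ∎

## 2 Proof of Theorem 2(b)

For an antisymmetric matrix field $\beta$, let $(C\beta)_k=p^{-1}\sum_l\partial_l\beta_{kl}$, so that $\operatorname{div}_pC\beta=0$. Work over the differential field generated by $p$ and indeterminates $u$.

If we keep only the entries $\beta_{kd}=-\beta_{dk}$, the system $LC\beta=0$ has $d-1>|E|$ unknowns. It therefore has a nonzero solution $\beta_0$ with entries in $\mathcal D$. Put $W=C\beta_0$, which is nonzero.

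*Step 1: $LC$ has a right inverse $R$ over $\mathcal D$.* Otherwise its formal adjoint has no left inverse, and the module presented by $C^*L^*$ is nonzero. The fraction field of the symmetric algebra of that module is then a differential field containing a nonzero solution of $C^*L^*\sigma=0$.

View $\sigma$ as a symmetric matrix supported on $E$, scaled so that $(L^*\sigma)_k=-\sum_{i,j}\partial_i(\sigma_{ij}G_{jk})$. Apply $\delta$ to the equation, and then apply $\beta_0^*$. Since $\delta p=0$ and $LW=0$, we get
$$\sum_{i,j,k}W_k^*\,\partial_i(\sigma_{ij}\,\delta G_{jk})=0.$$
The $\delta G_{jk}$ with $jk\notin E$ are independent. So the leading symbol vector $\eta\ne0$ of $W$ satisfies
$$\eta_k(\sigma\xi)_j+\eta_j(\sigma\xi)_k=0\qquad(jk\notin E).\tag{6}$$

From $LW=0$, the vector with entries $(G\eta)_i/\xi_i$ lies in $\ker Z$, so it is supported on the bipartite components. The principal minors of $G^{-1}$ are nonzero, so $\eta_k\ne0$ for some $k$ in such a component.

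Equation (6) gives $(\sigma\xi)_k=0$, and then $(\sigma\xi)_j=0$ for all $j\notin N(k)$. Hence $\sigma$ is supported on $N(k)\times N(k)$. That set contains no edge, so $\sigma=0$, a contradiction.

Let $Q$ be the product of the denominators of the coefficients of $R$ and $\beta_0$, times the numerator of one nonzero coefficient of $W_k$. The identities $LCR=1$ and $LW=0$ hold for every smooth metric obeying $E$, wherever $Q\neq0$.

*Step 2: solve the nonlinear equations.* We use Hamilton's theorem [13, Theorem III.3.3.1]. Let $\mathcal F(x,t)$ be a smooth tame map of tame Fréchet spaces with $\mathcal F(0,0)=0$. Suppose that near $(0,0)$ there are smooth tame families of linear maps $\mathcal V$ and bilinear maps $\mathcal E$ with
$$D_x\mathcal F\cdot\mathcal Vr=r+\mathcal E(\mathcal F,r).$$
Then $\mathcal F(x,t)=0$ has a solution near $0$ for every small $t$.

Take a closed ball around $z_0$ on which $Q\ne0$. Smooth fields supported in this ball form tame spaces [13, §II.1.3]. Write $\mathrm{vol}=p\,dz=d\alpha$, and identify $\beta$ with a $(d-2)$-form so that $\iota_{C\beta}\mathrm{vol}=d\beta$. For $x=(f,\beta)$ supported in the ball and $\psi=\mathrm{id}+f$, define
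$$\mathcal F=\big((\psi^*G-I)_E,\quad \psi^*\alpha-\alpha-d\beta,\quad f_k(z_0)-t\big).$$
The metric $\tilde G=\psi^*G-\mathcal F_1$ obeys $E$, and has $Q\ne0$ on the ball for small $x$. Tildes will denote operators evaluated at $\tilde G$.

By Cartan's formula, the derivative of $\mathcal F$ in the direction $(D\psi\,v,\ \gamma+\iota_v\psi^*\alpha)$ is
$$\big(\tilde Lv+(\mathcal L_v\mathcal F_1)_E,\quad \iota_v\mathrm{vol}-d\gamma+\iota_vd\mathcal F_2,\quad (D\psi\,v)_k(z_0)\big),$$
where $\mathcal L_v$ is the Lie derivative.

Fix a bump function $\chi$ with $(W\chi)_k(z_0)\ne0$. Given $(r_1,r_2,r_3)$, define $v_1$ by $\iota_{v_1}\mathrm{vol}=r_2$, and set
$$\gamma=\tilde R(r_1-\tilde Lv_1)+\lambda\tilde\beta_0\chi,\qquad v=v_1+C\gamma.$$
Choose the number $\lambda$ to make the third component equal $r_3$. The derivative then equals $r$ plus terms bilinear in $\mathcal F$ and $r$. All these maps are built from differential operators and evaluations, so they are smooth and tame.

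For small $t\ne0$, Hamilton's theorem gives a diffeomorphism $\psi\ne\mathrm{id}$ that preserves $p$ and satisfies $\psi^*G\in S_E$. It is the identity outside the ball, so it cannot be a permutation composed with a coordinatewise map. The competitor is $g\circ\psi$. ∎

## 3 Proof of Theorem 3

**Part (a).** Taking leading symbols in $LW=m$ and $\operatorname{div}_pW=0$ gives
$$\pi(\xi\omega^T+\omega\xi^T)=\mu,\qquad \xi^TG^{-1}\omega=0,$$
with $\mu$ independent of $\xi$. Take $G=I$, and let the components of $\pi$ include the entries $11,12,\dots,1d$. For this graph all edges are essential, $b=0$ and $U=\emptyset$. Step 3 of Lemma 2 shows that the only solution is zero.

The elimination argument in Step 1 of that lemma extends this conclusion to all gradients outside a proper algebraic set. We enlarge that set to include linearly dependent gradients. A second application extends the conclusion from $I$ to the generic point of $S$. So $S$ is rigid, and Lemma 1 applies. ∎

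**Part (b).** Let $K$ be the countable differential field generated by $K_0$ and $G$. In the given open set, choose a point outside the zero sets of all nonzero elements of the ring generated by the coefficients defining $S$ and the derivatives of $p$ and $G$. Take this point as the origin. Every element of $K$ is then analytic near $0$, and evaluation at $0$ embeds $K$ in $\mathbb R$.

*Step 1: an infinitesimal entanglement.* Let $P=(L;\operatorname{div}_p)$, a matrix with at most $d$ rows. Let $M$ be the quotient of $\mathcal D^d$ by the span of its rows. We claim that $\dim_KM=\infty$.

Suppose not. Then $P$ is square and invertible over $\mathbb D$. Each generator of $M$ is annihilated by monic operators in $K[\partial_1]$ and in $K[\partial_2]$. So each entry $x$ of $P^{-1}$ satisfies $ax,bx\in\mathcal D$ for such operators $a,b$.

The symbol of $x$ thus becomes a polynomial when multiplied by a power of $\xi_1$, and also when multiplied by a power of $\xi_2$. It is therefore a polynomial. Subtracting an element of $\mathcal D$ with that symbol lowers the order and preserves the hypothesis. Repeating this shows that $x\in\mathcal D$.

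The last column $X$ of $P^{-1}$ now satisfies $\sum_i\partial_i\,pX_i=1$ in $\mathcal D$. Taking adjoints and applying them to the constant function $1$ gives $0=1$. This proves the claim.

Each $K$-linear map $\lambda:M\to\mathbb R$ gives a formal solution of $Pv=0$, namely $v_i=\sum_\alpha\lambda(\partial^\alpha e_i)z^\alpha/\alpha!$. The formal solutions thus form an infinite-dimensional space. Those with diagonal $Dv$ form a finite-dimensional one, since each $(p_iv_i)'/p_i$ must be constant. Fix a solution with $\partial_jv_i\ne0$ for some $j\ne i$.

*Step 2: integrate it formally.* The Taylor coefficients of $u$ are algebraically independent over the image of $K_0$ in $\mathbb R$. So there is a derivation $\tau$ of the field $\mathbb R$, vanishing on that image, such that $\tau u$ equals the corresponding entries of $\mathcal L_vG$. Here $\tau$ acts on power series coefficientwise.

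Both $\tau G$ and $\mathcal L_vG$ are tangent to $S$, and $u$ gives local coordinates on $S$ at $G(0)$. Hence $\tau G=\mathcal L_vG$.

The map $e^{t\tau}:\mathbb R[[z]]\to\mathbb R[[z,t]]$ is a ring homomorphism that commutes with each $\partial_i$ and fixes $p$. So $G_t=e^{t\tau}G$ and $v_t=e^{t\tau}v$ satisfy
$$G_t\in S,\qquad \operatorname{div}_pv_t=0,\qquad \partial_tG_t=\mathcal L_{v_t}G_t.$$
Let $h_t$ be the formal flow of $-v_t$. Then $h_t^*G_t=G$, and $h_t$ preserves $p$. Therefore $h_t$ solves
$$B^TGB\in S,\qquad \partial'_a(\partial'_bq/q)=0\quad(a\ne b),\qquad \Delta\cdot\partial_ih_i\cdot\partial_jh_i\ne0.\tag{7}$$
After clearing denominators, this is a polynomial differential system for $h$ over $K$.

*Step 3: obtain an analytic solution.* Let $\mathfrak p$ be the prime differential ideal of polynomials over $K$ that vanish on $h_t$.

The Riquier–Ritt existence theorem [23, Chapters VIII–IX] provides finitely many $A_r\in\mathfrak p$ and a polynomial $R\notin\mathfrak p$ with the following property. Suppose that a point $z_1$ near $0$, together with values for the finitely many derivatives of $h$ involved, satisfies all $A_r=0$ and $R\ne0$. Then (7) has an analytic solution near $z_1$. Real initial values give a real solution.

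Treat these derivatives as separate unknowns. Then $h_t$ gives a solution of $A_r=0$, $R\ne0$ in $\mathbb R[[z,t]]$. By Artin's theorem [1], a formal solution of analytic equations is matched to any order by a convergent one. Choose a convergent solution on which $R$ is not identically zero. Evaluating it at a suitable nearby $(z_1,t_1)$ supplies the required real values.

We thus have a real analytic local diffeomorphism $h$ satisfying (7). Restrict it to the preimage of a small box. The new metric lies in $S$, the new density factorizes, and $h_i$ depends on both $z_i$ and $z_j$. ∎
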